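# Depth Turns Single-Task Pretraining into In-Context Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer pretrained on prompts containing one task may later receive several tasks in a row. The existing theory of this setting treats a single masked attention layer, which averages all tasks equally and never isolates the current one. We solve the problem at every depth for masked networks whose queries and keys read the inputs and whose values carry the labels. We allow any number of heads, arbitrary positional masks, and linear or nonlinear attention kernels. An exact error decomposition, valid for all weights and every law of task sequences, identifies the global optimum as a cascade of linear filters. For Gaussian inputs, end-to-end gradient flow on the weights of the linear cascade reaches this optimum from every initialization. The solution shows that continual learning arises without being trained for. After noiseless single-task pretraining, an $L$-layer network gives the $s$-th of $t$ long tasks the weight $(s^L-(s-1)^L)/t^L$, and at large depth it is exactly an online gradient learner. A transfer inequality extends the conclusion to every network with near-optimal pretraining loss. In this architecture, learning one task well forces both adaptation and forgetting.

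## 1. Introduction

Large language models can learn a task from demonstrations in the prompt while their weights stay fixed (Brown et al., 2020). This ability is called *in-context learning* (ICL). Long prompts rarely stay on one task, so the model also faces the problem of continual learning: it must acquire each new task in the presence of earlier ones.

Li, Ding and Hu (2026) formalized this as *in-context continual learning*. They take one masked linear attention layer, with the weights produced by single-task pretraining, and compute its generalization and forgetting on concatenated regression tasks. That layer weights all past examples equally. Its interference persists however long the tasks are, and its final prediction does not depend on their order.

It is natural to expect the same of deeper networks. Single-task examples are exchangeable, so their distribution gives no reason to prefer recent ones. Yet causal language models often do prefer them (Zhao et al., 2021). Deciding what depth contributes requires knowing which deep network pretraining selects. We therefore ask:

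> ***Can a deep masked network become a continual learner by training only on single tasks?***

We show that it can and that, for the standard input–label block structure with noiseless labels, it must. Our contributions are as follows.

- **Exact solution at every depth.** We decompose the loss of every network and find the global optimum at finite depth, dimension and prompt length. The result holds for general input distributions, label noise and any law of task sequences (Theorem 4.1). We also prove global convergence of end-to-end gradient flow (Theorem 4.2).
- **Emergence of continual learning.** The weights that the pretrained network gives to past tasks are the increments of its single-task precision (Theorem 4.3). On isotropic noiseless data, it uses the last $\Theta(N/L+d)$ of $N$ examples. Depth thus interpolates between uniform averaging and the sequential updates of classical continual learning.
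- **Learning forces forgetting.** Single-task loss controls behavior on multi-task prompts for every network in the class (Theorem 4.5). A sufficiently deep network with nearly optimal loss adapts to the newest task and forgets the others, whatever algorithm trained it.

Some architectural restriction is necessary for such results, because the unrestricted single-task optimum is the posterior mean, which ignores order. Our class excludes networks that rewrite the inputs, use labels in queries or keys, process labels nonlinearly, or apply softmax normalization to input-dependent scores.

## 2. Related Work

**Empirical studies of order and interference.** Zhao et al. (2021) documented recency bias in few-shot prompting. Kang et al. (2025) studied retention across tasks within a prompt, and Rød et al. (2026) measured interference after task switches. Chowdhury (2026) derived and tested a position bias that is present at initialization. The bias studied here is instead selected by minimizing the loss.

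**Theoretical studies of in-context learning.** The optimum of one linear attention layer is known (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). For deep networks without a causal mask, Ahn et al. (2023) and Cheng et al. (2024) identify critical points, including under the block structure used here. Gatmiry et al. (2024) and Barnfield et al. (2026) give global guarantees for models with shared weights that become sharp for long prompts.

Three works are closest to ours.

- N. Ding et al. (2024) show that causal attention with one hand-chosen set of weights converges, as depth grows, to normalized online gradient descent. They do not optimize over weights. We show that this algorithm is the large-depth global optimum in the isotropic noiseless case.
- Y. Li et al. (2025) find the optimal weighting of examples for one gated layer with correlated tasks, and give constructions for several layers.
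- Qin et al. (2026) analyze one gated layer under drift. They suggest viewing each layer as an adaptive filter and leave the multi-layer analysis open.

**Continual learning.** Theory for continual linear regression studies learners that update parameters by projection (Evron et al., 2022; Lin et al., 2023) or stochastic gradient descent (M. Ding et al., 2024). We obtain both rules, with one example per update, as outcomes of pretraining.

Our proofs use several classical ideas: projections of functions of independent variables (Hoeffding, 1948), linear filtering (Kalman, 1960), optimal instruments (Chamberlain, 1987) and control variates (Johnson and Zhang, 2013). The stationary-point argument resembles that for linear-quadratic control (Fazel et al., 2018).

## 3. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_S=(x_i)_{i\in S}$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. Symmetric matrices are compared in the Loewner order. The subscript $<j$ collects the blocks with indices $1,\dots,j-1$.

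### 3.1 Deep Masked Attention

A prompt consists of examples $(x_i,y_i)_{i\le N}$ and a query $x_q=x_{N+1}$, whose label is set to zero. Token $j$ holds its input $x_j\in\mathbb R^d$ and a vector $p_j$ of label channels, initially $p_j^0=(y_j,0,\dots,0)$. The number of channels is arbitrary. After $L$ layers, the prediction $\hat y$ is a linear function of $p^L_{N+1}$.

**Definition 3.1 (Linear class).** Layer $l$ has any number of heads $h$ and computes
$$p_j^l=p_j^{l-1}+\sum_h\sum_{i<j}\mu^{l,h}_{ji}\,\big(x_i^\top V^{l,h}x_j\big)\,W^{l,h}p_i^{l-1}.$$
The matrices $V^{l,h},W^{l,h}$ and the scalar masks $\mu^{l,h}_{ji}$ are arbitrary.

The pretrained model of Li, Ding and Hu makes its predictions in this way, with $L=1$ and $\mu_{ji}=1/j$.

**Definition 3.2 (Kernel class).** Layer $l$ computes
$$p_j^l=\sum_{i\le j}A^l_{ji}(x_j,x_i)\,p_i^{l-1},$$
where the $A^l_{ji}$ are measurable matrix-valued functions. We require each term obtained by expanding $\hat y$ over the layers to be square integrable.

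This class contains the linear class. It also allows attention of a token to itself, rotary encodings, feature maps, and ReLU, sigmoid or exponential scores. Results apply to both classes unless we say otherwise.

### 3.2 Pretraining and Single-Task In-Context Learning

**Definition 3.3 (Data distribution).** Let $d\ge2$. The inputs are i.i.d., with $\mathbb E\|x\|^4<\infty$, $\Pr(x=0)=0$ and $\Lambda=\mathbb E[xx^\top]\succ0$. The labels are
$$y_i=\langle\theta_i,x_i\rangle+\xi_i,$$
where the $\xi_i$ are i.i.d. and centered, with variance $\sigma^2\ge0$. The sequences $(\theta_i)$, $(x_i)$ and $(\xi_i)$ are independent of one another.

A *pretraining law* is any joint law of $\theta_1,\dots,\theta_{N+1}$ with finite moments $K_{ij}=\mathbb E[\theta_i\theta_j^\top]$ and $K_{ii}\succ0$. The loss is
$$\mathcal L=\mathbb E\big(\hat y-\langle\theta_{N+1},x_q\rangle\big)^2.$$

In *single-task pretraining*, all $\theta_i$ equal one vector $w$ with $\mathbb E[ww^\top]=C_0$. The *isotropic case* is $x\sim\mathcal N(0,I)$, $C_0=I$ and $\sigma=0$. There we write $D=d+1$ for the linear class and $D=d-1$ for the kernel class.

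### 3.3 In-Context Continual Learning

A test prompt presents tasks $w_1,\dots,w_T$ with $M$ examples each, so $\theta_i=w_s$ for $(s-1)M<i\le sM$. Let $\hat y_t$ be the prediction when $x_q$ is appended to the first $tM$ examples. Queries are probes and are not kept in the prompt.

**Performance evaluation.** Following Li, Ding and Hu, generalization and forgetting are
$$G_t=\mathbb E\big(\hat y_t-\langle w_t,x_q\rangle\big)^2,\qquad F_t=\mathbb E(\hat y_T-\hat y_t)^2 .$$

Every network above has the form $\hat y=\sum_i a_iy_i$, where $a_i$ depends only on $x_i,\dots,x_N,x_q$. We define the *influence* of example $i$ as
$$\pi_i=\mathbb E[a_ix_i\mid x_q].$$
Then $\mathbb E[\hat y\mid\theta,x_q]=\sum_i\langle\pi_i,\theta_i\rangle$ for every task sequence, so $(\pi_i)$ is the network's forgetting curve.

## 4. Main Results

We first determine the pretrained network, then its generalization and forgetting. All proofs are in the appendices.

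### 4.1 The Pretrained Network

For $C\succ0$, put $s_C(x)=x^\top Cx+\sigma^2$ and $J_C=\mathbb E[xx^\top/s_C(x)]$. Define
$$g_C(x)=\begin{cases}\Lambda^{-1}x&\text{linear class},\\ J_C^{-1}x/s_C(x)&\text{kernel class},\end{cases}\qquad R(C)=\mathbb E[g_Cg_C^\top s_C]-C .$$
In both classes $\mathbb E[g_C(x)x^\top]=I$. In the kernel class $R(C)=J_C^{-1}-C$. In the linear class with $x\sim\mathcal N(0,\Lambda)$,
$$R(C)=C+\big(\operatorname{tr}(\Lambda C)+\sigma^2\big)\Lambda^{-1}.\tag{1}$$

Starting from $\hat\theta^0_j=0$ and $C_j^0=K_{jj}$, define the *cascade*
$$z_i^l=\hat\theta_i^{l-1}+g_{C_i^{l-1}}(x_i)\big(y_i-\langle\hat\theta_i^{l-1},x_i\rangle\big),\qquad \hat\theta_j^l=\sum_{i<j}\Pi^l_{ji}z_i^l .\tag{2}$$
With $R_i^l=R(C_i^{l-1})$, its weights $\Pi^l_j=(\Pi^l_{ji})_{i<j}$ and error matrices are
$$\Omega_j^l=K_{<j,<j}+\operatorname{diag}(R^l_i)_{i<j},\qquad \Pi^l_j=K_{j,<j}(\Omega_j^l)^{-1},\qquad C_j^l=K_{jj}-\Pi_j^lK_{<j,j}.\tag{3}$$
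Each token corrects the previous layer's estimate using its own example. Attention then combines these corrections by linear least squares.

**Theorem 4.1 (Exact decomposition and global optimum).** Fix a class, a depth $L$ and a pretraining law.

(a) Every depth-$L$ network satisfies
$$\mathcal L=\underbrace{\mathbb E\Big(\langle\theta_{N+1},x_q\rangle-\sum_i\langle\pi_i,\theta_i\rangle\Big)^2}_{\text{bias and interference}}+\underbrace{\sum_i\mathbb E\big[\pi_i^\top R_i^L\pi_i\big]}_{\text{unavoidable variance}}+\underbrace{\mathbb E\Big(\hat y-\sum_i\langle\pi_i,z_i^L\rangle\Big)^2}_{\text{residual}} .$$
The predictor $\sum_i\langle\pi_i,z_i^L\rangle$ is a depth-$L$ network of the same class, with the same influences.

(b) The minimum loss is $\mathcal L^*=\operatorname{tr}(\Lambda C^L_{N+1})$, attained by $\hat y^*=\langle\hat\theta^L_{N+1},x_q\rangle$. Every depth-$L$ network has $\mathcal L=\mathcal L^*+\mathbb E(\hat y-\hat y^*)^2$.

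**Remark.** The matrices $R_i^L$ do not depend on the network. The first two terms in (a) are therefore the exact minimum loss for a prescribed forgetting curve. This determines the entire stability–plasticity trade-off at each depth.

**Theorem 4.2 (Convergence of pretraining).** Let $x\sim\mathcal N(0,\Lambda)$ and fix any pretraining law. In (2), fix $g(x)=\Lambda^{-1}x$ and treat all matrices $\Pi^l_{ji}$ as free parameters. For a nonempty set $Q\subseteq[N+1]$ of positions, consider
$$\sum_{j\in Q}\mathbb E\langle\hat\theta_j^L-\theta_j,x_j\rangle^2 .$$
Every stationary point of this loss is a global minimizer and computes the optimal linear-class predictor at each $j\in Q$. Gradient flow converges to such a point from every initialization.

Only the last layer is supervised, and the flow may start from the uniform mask $\Pi^l_{ji}=I/j$. The value maps in (2) are held fixed.

### 4.2 Generalization

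Now take single-task pretraining. Define
$$H_n^0=C_0^{-1},\qquad H_n^l=C_0^{-1}+\sum_{i=1}^nR\big((H^{l-1}_{i-1})^{-1}\big)^{-1},\qquad H_n=H_n^L .\tag{4}$$
The optimal loss with $n$ examples is $\operatorname{tr}(\Lambda H_n^{-1})$ by Lemma A.4. The cascade attains it for all $n$ simultaneously. We call a network *pretrained* if it minimizes the sum of the single-task losses over all lengths $n\le TM$.

**Theorem 4.3 (Emergence of continual learning).** Fix tasks $w_1,\dots,w_T$. Every pretrained depth-$L$ network has the following properties.

(a) For all $M$ and $t\le T$,
$$\mathbb E[\hat y_t\mid x_q]=x_q^\top H_{tM}^{-1}\sum_{s=1}^t\big(H_{sM}-H_{(s-1)M}\big)w_s .$$
The increments $H_{sM}-H_{(s-1)M}$ are constant in $s$ if $L=1$ and strictly increasing if $L\ge2$.

(b) Let $\sigma=0$. The optimal single-task loss is $\Theta(n^{-L})$ as $n\to\infty$. As $M\to\infty$, $\hat y_t$ converges in mean square to $\langle\bar w_t,x_q\rangle$, where
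$$\bar w_t=\sum_{s=1}^t\frac{s^L-(s-1)^L}{t^L}\,w_s .\tag{5}$$
Hence $G_t\to\|\bar w_t-w_t\|^2_\Lambda$ and $F_t\to\|\bar w_T-\bar w_t\|_\Lambda^2$.

The weights in (5) are the same for every input distribution, every prior and both classes. In the isotropic case, the finite-sample behavior is also explicit.

**Corollary 4.4 (Memory window).** In the isotropic case, $H_n=Z_L(n)I$, where
$$Z_L(n)=\sum_{r=0}^L\binom nrD^{-r}.$$

(a) With $\tau=N/L+D+1$, the total weight of the last $k$ of $N$ examples satisfies
$$1-e^{-k/\tau}\le1-\frac{Z_L(N-k)}{Z_L(N)}\le\frac{2k}{\tau}.$$

(b) If $L\ge N$, the optimum is one pass, starting at zero, of
$$\hat\theta\leftarrow\hat\theta+\eta_ix_i\big(y_i-\langle\hat\theta,x_i\rangle\big).$$
Here $\eta_i=1/(d+2)$ in the linear class and $\eta_i=1/\|x_i\|^2$ in the kernel class.

(c) At each fixed $N$, the linear-class optimum is attained with one head per layer and all masks $\mu_{ji}=1$.

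These results give three insights.

**(1) *Depth.* The number of tasks a network can follow grows linearly with its depth.** In (5), earlier tasks receive total weight $(1-1/t)^L$. At $L=1$ this is the interference found by Li, Ding and Hu. It becomes negligible when $L\gg t$.

**(2) *Task Ordering.* Recency is optimal even though the training examples are exchangeable.** Under a causal mask, an early token has seen few examples. Its estimate $\hat\theta_i^{l-1}$ is poor, so its correction $z_i^l$ is noisy, and the next layer gives it little weight. By Corollary 4.4(c), this requires no positional encoding.

**(3) *Label Noise.* Noise in pretraining limits recency.** If $\sigma>0$ and $L\ge2$, then $R_i^L\to\sigma^2\Lambda^{-1}$ as $i\to\infty$. Later examples are still strictly preferred, but the task weights tend to $1/t$ as $M\to\infty$. The law (5) belongs to the noiseless setting, which is also that of Li, Ding and Hu.

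### 4.3 Forgetting

We next drop optimality. Noiseless multi-task prompts typically lie outside the support of the pretraining law, so a small pretraining loss need not say anything about them in general. For masked attention, it does.

**Theorem 4.5 (Transfer from one task to many).** Let $w_1,\dots,w_t$ be square integrable and independent of the inputs and noise. Put $w_0=0$, $\Delta_s=w_s-w_{s-1}$ and
$$\beta_t=\mathbf 1_{\{\sigma>0\}}+\sum_{s=1}^t\lambda_{\max}\big(H_{(s-1)M}\,\mathbb E[\Delta_s\Delta_s^\top]\big)^{1/2}.$$
If a depth-$L$ network has single-task loss $\mathcal L$ at length $tM$, then on the multi-task prompt
$$G_t\le\beta_t^2\,\mathcal L,\qquad \mathbb E(\hat y_t-\hat y_t^*)^2\le\beta_t^2\,(\mathcal L-\mathcal L^*).$$

**Corollary 4.6 (Learning forces forgetting).** Consider the isotropic case with independent tasks $w_s\sim\mathcal N(0,I)$, and put
$$\gamma_t=\Big(\frac tL+\frac{D+1}M\Big)^{-1}.$$
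Every depth-$L$ network with $\mathcal L\le\kappa\mathcal L^*$ at length $tM$ satisfies
$$G_t\le\frac{2\kappa d}{(e^{\gamma_t/2}-1)^2}.$$
The optimal network also satisfies $G_t\ge d\,(1-2\gamma_t)_+^2$. Finally, for $t<T$,
$$\big|\sqrt{F_t}-\sqrt{2d}\big|\le\sqrt{G_t}+\sqrt{G_T}.$$

**(1) *Approximate Training.* The effect tolerates a large optimality gap.** Suppose the loss is within a factor $\kappa$ of optimal at every length, and $\min(L/T,M/d)\gg1+\log\kappa$. Then every task is learned when it arrives. Every earlier task is also completely forgotten, since $2d$ is the mean squared distance between two independent tasks.

**(2) *Uniform Memory.* Weighting all examples equally is costly.** If $\pi_i=x_q/N$, the term $i=1$ in Theorem 4.1(a) gives $\mathcal L\ge\operatorname{tr}(\Lambda R(C_0))/N^2$ at every depth. The noiseless optimum is of order $N^{-L}$.

**(3) *Gating.* Input-dependent gates obey the same bounds.** With $L=N$, the kernel-class proofs use only that $\hat y=\sum_ia_i(x_i,\dots,x_N,x_q)y_i$ with square-integrable terms. This covers stacks of gated or delta-rule layers (Schlag et al., 2021) whose gates, keys and queries read only the inputs. In the isotropic case, none of them improves on the normalized rule of Corollary 4.4(b).

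### 4.4 Pretraining with Task Switches

Theorem 4.1 also determines what can be achieved when pretraining includes task switches at unknown times.

**Corollary 4.7 (Hidden task boundaries).** Let $x\sim\mathcal N(0,I)$ and $\sigma=0$. Draw $\theta_1\sim\mathcal N(0,I)$, and at each later position redraw the task from this law with probability $1/M$, where $M\ge8(D+1)$. Then
$$\Big(\frac D{2M}\Big)^{1-2^{-L}}\le\lim_{N\to\infty}\frac{\mathcal L^*}d\le\Big(\frac{2(D+1)}M\Big)^{1-2^{-L}} .$$
For $N\ge d$, every predictor of any architecture has $\mathcal L/d\ge0.4\,d/M$.

One layer therefore has normalized loss of order $\sqrt{d/M}$. Depth $\log_2\log(M/d)+O(1)$ is necessary and sufficient to come within a constant factor of the unrestricted Bayes risk.

## 5. Numerical Illustration

The table evaluates (5) for five independent isotropic tasks. These are values of the formula, not results of training runs.

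| Depth | Weight of $w_1$ | $w_2$ | $w_3$ | $w_4$ | $w_5$ | $G_5/d$ |
|---|---|---|---|---|---|---|
| 1 | 0.200 | 0.200 | 0.200 | 0.200 | 0.200 | 0.800 |
| 2 | 0.040 | 0.120 | 0.200 | 0.280 | 0.360 | 0.544 |
| 3 | 0.008 | 0.056 | 0.152 | 0.296 | 0.488 | 0.376 |
| 12 | 0.000 | 0.000 | 0.002 | 0.067 | 0.931 | 0.009 |

## 6. Conclusion

We determined the optimal masked attention network with input–label block structure at every depth. Uniform averaging over tasks is special to one layer. Deeper networks reduce their single-task error by preferring recent examples, and that preference makes them adapt and forget on prompts they were never trained on. It remains open whether a comparable law holds with softmax normalization or with layers that rewrite the inputs.

## Appendix A. Useful Lemmas

Let $\mathcal V_j^l$ be the space of sums
$$\psi=\sum_{S\subseteq[j-1],\ 1\le|S|\le l}a_S(x_S)\,y_{\min S}$$
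with square-integrable terms, and let $\mathcal V_j^0=\{0\}$. In the linear class, we also require $a_S$ to be linear in $x_{\min S}$. Since $K_{ii}\succ0$, both $a_Sx_{\min S}$ and $\sigma a_S$ are square integrable. The influences of $\psi$ are
$$\pi_i(\psi)=\sum_{S:\ \min S=i}\mathbb E[a_Sx_i].$$

**Lemma A.1 (Paths).** For almost every $x_q$, the output of a depth-$L$ network lies in $\mathcal V^L_{N+1}$.

*Proof.* Expanding the layers gives a sum over paths $j_0\le\dots\le j_L=N+1$ with $j_0\le N$. Each term is $y_{j_0}$ times a function of the inputs on the path. The path visits at most $L$ examples, the earliest being $j_0$. In the linear class, $x_{j_0}$ occurs in exactly one attention score and every other input in at most two. This gives the required linearity and, by the fourth-moment assumption, square integrability. ∎

Write $e_j^l=\theta_j-\hat\theta_j^l$ and $\zeta_i^l=z_i^l-\theta_i$. With $g=g_{C_i^{l-1}}(x_i)$, equation (2) gives
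$$\zeta_i^l=(gx_i^\top-I)\,e_i^{l-1}+g\,\xi_i .\tag{6}$$
The error $e_i^{l-1}$ depends only on the tasks and on examples before $i$. Averaging over $(x_i,\xi_i)$ therefore annihilates $\zeta_i^l$. Thus, given the tasks, the $\zeta_i^l$ are martingale differences in $i$. This holds for any weights $\Pi$ and any task sequence, including test sequences.

**Lemma A.2 (Moments of the cascade).** Under the pretraining law,
$$\mathbb E[\zeta_i^l\zeta_i^{l\top}]=R_i^l\succ0,\qquad \mathbb E[e_j^le_j^{l\top}]=C_j^l\succ0,\qquad \mathbb E[e_j^lz_i^{l\top}]=0\quad(i<j).$$
For $i<j$, the coordinates of $z_i^l$ and $\hat\theta_j^l$ lie in $\mathcal V_j^l$. The variable $\langle v,z_i^l\rangle$ has influence $v$ at $i$ and zero elsewhere.

*Proof.* We use induction on $l$. For any $g$ with $\mathbb E[gx^\top]=I$, put
$$R_g(C)=\mathbb E\big[(gx^\top-I)C(gx^\top-I)^\top\big]+\sigma^2\mathbb E[gg^\top]=\mathbb E[gg^\top s_C]-C,\tag{7}$$
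omitting the noise term if $\sigma=0$. By (6) and independence, the second moment of $\zeta_i^l$ is $R_i^l$.

The first expectation in (7) is positive definite when $C\succ0$. Indeed, a null vector $v\ne0$ would satisfy $x\,g^\top v=v$ almost surely. Then $x$ would lie on one line, contradicting $\Lambda\succ0$ and $d\ge2$.

By the martingale property, $z^l_{<j}$ has second moment $\Omega_j^l$, and its cross moment with $\theta_j$ is $K_{j,<j}$. So (3) solves the least-squares normal equations. This gives the orthogonality and the formula for $C_j^l$. For $v\ne0$ and $v_i=\Pi_{ji}^{l\top}v$,
$$v^\top C_j^lv=\mathbb E\Big(\langle v,\theta_j\rangle-\sum_i\langle v_i,\theta_i\rangle\Big)^2+\sum_iv_i^\top R_i^lv_i .$$
The second term is positive unless all $v_i=0$, in which case the first is positive.

Finally, $z_i^l=(I-gx_i^\top)\hat\theta_i^{l-1}+gy_i$. The first summand adds the index $i$ to each set $S$ without changing its minimum. It has zero influence because $I-gx_i^\top$ is centered and independent of the earlier inputs. The remaining claims follow. ∎

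The next lemma is the main step. It says that correlation with $\zeta_i^l$ measures the influence of example $i$, for every network.

**Lemma A.3 (Orthogonality).** For every $\psi\in\mathcal V_j^l$,
$$\mathbb E[\psi\,\zeta_i^l]=R_i^l\,\pi_i(\psi)\quad(i<j,\ l\ge1),\qquad\qquad\mathbb E[\psi\,e_j^l]=0 .$$

*Proof.* The second claim is trivial for $l=0$. Assume it at level $l-1$. For the first claim at level $l$, it suffices to take $\psi=a_Sy_k$ with $k=\min S$. There are three cases.

*Case $i\notin S$.* Then $\psi$ does not involve $(x_i,\xi_i)$, and averaging over this pair gives zero.

*Case $i\in S$ and $i>k$.* Fix $x_i$ and all later inputs. The set $S\cap[i-1]$ has at most $l-1$ elements and the same minimum $k$. So $\psi$ becomes an element of $\mathcal V_i^{l-1}$, which is orthogonal to $e_i^{l-1}$ by induction. The first term of (6) therefore contributes zero. So does the second, because $\xi_i$ is centered and independent of $(\psi,x_i)$.

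*Case $i=k$.* Let $\varphi(x_i)=\mathbb E[a_S\mid x_i]$, $\pi=\mathbb E[\varphi(x)x]=\pi_i(\psi)$ and $C=C_i^{l-1}$. By induction, $\mathbb E[e_i^{l-1}\theta_i^\top]=C$. Averaging first over the later inputs gives
$$\mathbb E[\psi\zeta_i^l]=\mathbb E\big[\varphi\,(gx^\top-I)Cx+\sigma^2\varphi g\big]=\mathbb E[\varphi\,g\,s_C]-C\pi .$$
It remains to check that $\mathbb E[\varphi gs_C]=\mathbb E[gg^\top s_C]\pi$. In the linear class, $\varphi$ is linear and hence equals $g^\top\pi$. In the kernel class, both sides equal $J_C^{-1}\pi$. This proves the first claim.

Now take any $\psi\in\mathcal V^l_j$ and set
$$\rho=\psi-\sum_{i<j}\langle\pi_i(\psi),z_i^l\rangle .$$
By Lemma A.2, $\rho\in\mathcal V_j^l$ and all its influences vanish. Hence
$$\mathbb E[\rho\mid\theta]=0,\qquad\mathbb E[\rho\,\zeta_i^l]=0\quad(i<j).\tag{8}$$
The error $e_j^l$ is a linear combination of the tasks and the $\zeta_i^l$, so it is orthogonal to $\rho$. It is orthogonal to each $z_i^l$ by Lemma A.2, and therefore to $\psi$. ∎

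In particular, for all $v\in\mathbb R^d$ and $\psi\in\mathcal V_j^l$,
$$\mathbb E\big(\langle v,\theta_j\rangle-\psi\big)^2=v^\top C_j^lv+\mathbb E\big(\psi-\langle v,\hat\theta_j^l\rangle\big)^2.\tag{9}$$

**Lemma A.4 (Single-task form).** Under single-task pretraining,
$$C^l_{n+1}=(H_n^l)^{-1},\qquad \Pi^l_{n+1,i}=(H_n^l)^{-1}(R_i^l)^{-1}=(H_n^l)^{-1}(H_i^l-H^l_{i-1}).$$

*Proof.* By induction on $l$, $H_n^l=C_0^{-1}+\sum_{i\le n}(R_i^l)^{-1}$. The proposed weights satisfy $\sum_k\Pi^l_{n+1,k}C_0=C_0-(H_n^l)^{-1}$ and $\Pi^l_{n+1,i}R_i^l=(H_n^l)^{-1}$. Adding these verifies the normal equations in (3). The first identity also gives $C^l_{n+1}$. ∎

## Appendix B. Proof of Theorem 4.1

Condition on $x_q$ and apply Lemma A.1. With $\rho=\hat y-\sum_i\langle\pi_i,z_i^L\rangle$,
$$\hat y-\langle\theta_{N+1},x_q\rangle=\Big(\sum_i\langle\pi_i,\theta_i\rangle-\langle\theta_{N+1},x_q\rangle\Big)+\sum_i\langle\pi_i,\zeta_i^L\rangle+\rho .$$
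These three terms are orthogonal, by the martingale property and (8). Taking second moments proves the identity in (a). Equation (9) with $v=x_q$ proves the identity in (b).

It remains to realize the predictors as networks. In the kernel class, store $(y_j,\hat\theta_j^l)$ in the label channels. Then (2) is a layer of Definition 3.2. The last layer may apply any square-integrable weights $\pi_i(x_q)$.

In the linear class, the output is linear in $x_q$, so $\pi_i=\Pi_i^\top x_q$ for deterministic matrices $\Pi_i$. It therefore suffices to realize (2) with arbitrary weights. Put $r_i^k=y_i-\langle\hat\theta_i^k,x_i\rangle$. Induction on (2) gives
$$\hat\theta_j^l=\sum_{k=0}^{l-1}\sum_{i<j}B^{lk}_{ji}\,x_i\,r_i^k$$
with deterministic matrices $B^{lk}_{ji}$. Use $L+1$ channels, holding $y_j$ and the numbers $\langle\hat\theta_j^l,x_j\rangle$. Layer $l$ has one head for each $k<l$ and $a,b\in[d]$. This head has score $(x_j)_a(x_i)_b$ and mask $(B^{lk}_{ji})_{ab}$. It reads $r_i^k$, which is linear in the channels already filled, and writes to channel $l$. ∎

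## Appendix C. Proof of Theorem 4.2

For arbitrary weights, let $C_j^l=\mathbb E[e_j^le_j^{l\top}]$, and define $R_i^l$ and $\Omega_j^l$ from these matrices as before. Stars denote the optimal values in (3). By (6),
$$C_j^l=K_{jj}-\Pi_j^lK_{<j,j}-K_{j,<j}\Pi_j^{l\top}+\Pi_j^l\Omega_j^l\Pi_j^{l\top}.$$
By (1), the loss $\sum_{j\in Q}\operatorname{tr}(\Lambda C_j^L)$ is a polynomial in the weights. Its gradient with respect to $\Pi_j^l$ is
$$2Y_j^l\big(\Pi_j^l\Omega_j^l-K_{j,<j}\big),$$
where the chain rule gives $Y_j^L=\mathbf 1_{\{j\in Q\}}\Lambda$ and
$$Y_i^{l-1}=X+\operatorname{tr}(X\Lambda^{-1})\Lambda,\qquad X=\sum_{j>i}\Pi_{ji}^{l\top}Y_j^l\Pi^l_{ji}.\tag{10}$$
Every $X\succeq0$ satisfies $X\preceq\operatorname{tr}(X\Lambda^{-1})\Lambda$. Hence each $Y_j^l$ satisfies $a\Lambda\preceq Y_j^l\preceq2a\Lambda$ for some $a\ge0$, which depends on the row and the current weights.

*The flow is bounded.* For any weights, the coordinates of $\hat\theta_i^l$ lie in $\mathcal V_i^l$. So (9) gives $C_i^l\succeq C_i^{l*}\succ0$. Since $R(C)\succeq C$, there is a constant $\omega>0$ such that $\Omega_j^l\succeq\omega I$ for all weights. Along the flow,
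$$\frac{\mathrm d}{\mathrm dt}\frac{\|\Pi_j^l\|_F^2}2\le2a\|\Pi_j^l\|_F\Big(2\lambda_{\max}(\Lambda)\|K_{j,<j}\|_F-\omega\lambda_{\min}(\Lambda)\|\Pi_j^l\|_F\Big).$$
The right side is nonpositive outside a fixed ball, so the trajectory is bounded. A bounded gradient-flow trajectory of a real-analytic function converges to a stationary point (Łojasiewicz, 1984).

*Stationary points are optimal.* Call $(l,j)$ *active* if $Y_j^l\ne0$. In that case $Y_j^l\succ0$, and stationarity gives $\Pi_j^l\Omega_j^l=K_{j,<j}$. We show by induction on $l$ that $\hat\theta_j^l=\hat\theta_j^{l*}$ for every active pair. This is trivial for $l=0$.

Let $(l,j)$ be active. If $\Pi^l_{ji}\ne0$, then (10) shows that $(l-1,i)$ is active. By induction, $z_i^l=z_i^{l*}$ and $R_i^l=R_i^{l*}$. Thus $\Pi^l_{ji}R_i^l=\Pi^l_{ji}R_i^{l*}$ for every $i<j$, whether or not $\Pi^l_{ji}$ vanishes. It follows that $\Pi_j^l\Omega_j^{l*}=K_{j,<j}$. Hence $\Pi_j^l=\Pi_j^{l*}$ and $\hat\theta_j^l=\hat\theta_j^{l*}$.

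Every pair $(L,j)$ with $j\in Q$ is active, which completes the proof. ∎

## Appendix D. Proof of Theorem 4.3

A pretrained network is optimal at each length. By Theorem 4.5, whose proof does not use the present theorem, it agrees almost surely with the cascade on test prompts. It suffices to study the cascade.

**(a)** The martingale property gives $\mathbb E z_i^L=\theta_i$ on the test prompt. The formula for the mean follows from Lemma A.4. For $L=1$, all the matrices $R_i^1$ equal $R(C_0)$.

For $L\ge2$, we first show that $R$ is strictly increasing. Let $0\prec C'\prec C$, $g=g_C$ and $g'=g_{C'}$. The positivity argument after (7) gives $R_g(C')\prec R_g(C)=R(C)$. In the linear class $g=g'$, so we are done. In the kernel class,
$$\mathbb E[(g-g')g'^\top s_{C'}]=\mathbb E[(g-g')x^\top]J_{C'}^{-1}=0 .$$
Consequently $R_g(C')-R(C')=\mathbb E[(g-g')(g-g')^\top s_{C'}]\succeq0$, and again $R(C')\prec R(C)$.

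Since $H_n^{L-1}$ strictly increases with $n$, the increments $(R_i^L)^{-1}$ strictly increase with $i$. So do their sums over consecutive blocks.

This also shows that $C_i^l\to0$ for every $l\ge1$. When $\sigma>0$, dominated convergence gives $R(C)\to\sigma^2\Lambda^{-1}$ as $C\to0$. This proves the statement about label noise in Section 4.2.

**(b)** For $\sigma=0$, the map $R$ is continuous on positive definite matrices and satisfies $R(cC)=cR(C)$ for $c>0$. Put $\bar H_0=C_0^{-1}$ and $\bar H_l=R(\bar H_{l-1}^{-1})^{-1}/l$. Induction on (4) gives
$$(R_i^l)^{-1}=i^{\,l-1}\big(l\bar H_l+o(1)\big),\qquad H_n^l=n^l\big(\bar H_l+o(1)\big).$$
This proves the rate $n^{-L}$. Together with (a), it shows that the mean of the estimate converges to $\bar w_t$.

It also gives $\|\Pi^l_{n+1,i}\|=O(1/n)$ uniformly in $i\le n$. The quantities $\mathbb E\|g_{C_i^{l-1}}(x)x^\top-I\|^2$ are bounded in $i$. In the linear class they are constant. In the kernel class, $g_C$ is unchanged by rescaling $C$, and $i^{\,l-1}C_i^{l-1}$ has a positive definite limit.

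Suppose $\mathbb E\|\hat\theta_i^{l-1}\|^2$ is bounded on the test prompts, uniformly in $i$ and $M$. Then so is $\mathbb E\|\zeta_i^l\|^2$, by (6). The martingale property shows that $\hat\theta^l_{n+1}$ has bounded mean and variance $O(1/n)$. This closes the induction on $l$ and proves convergence in mean square. The limits of $G_t$ and $F_t$ follow. ∎

## Appendix E. Proof of Corollary 4.4

In the isotropic case $R(cI)=DcI$. For the linear class this is (1). For the kernel class it follows from $\mathbb E[xx^\top/\|x\|^2]=I/d$. So (4) reduces to Pascal's rule
$$Z_l(n)=Z_l(n-1)+Z_{l-1}(n-1)/D,\qquad Z_l(0)=Z_0(n)=1,\tag{11}$$
which the stated sum satisfies.

**(a)** The weight formula follows from Lemma A.4. Since $\binom nL\le\frac nL\binom n{L-1}$, we have $Z_L(n)\le(1+\frac n{LD})Z_{L-1}(n)$. For $n<N$, equation (11) then gives
$$\frac{Z_L(n+1)}{Z_L(n)}\ge1+\frac1{D+n/L}\ge\frac\tau{\tau-1}.$$
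Hence $Z_L(N-k)/Z_L(N)\le e^{-k/\tau}$.

For the other bound, include each element of $[N]$ in a set $S$ independently with probability $1/(D+1)$, and condition on $|S|\le L$. The probability that $S$ meets the last $k$ indices is $1-Z_L(N-k)/Z_L(N)$. By a union bound, it is at most
$$\frac{k\,\mathbb E|S|}N\le k\min\Big\{\frac LN,\frac1{D+1}\Big\}\le\frac{2k}\tau .$$

**(b)** Induction on $j$ in (2) and (3) shows that $\hat\theta_j^l$ and $C_j^l$ do not depend on $l$ once $l\ge j-1$. For these stable values, $H_n=(1+1/D)^nI$. Lemma A.4 gives
$$\hat\theta_{n+1}=\hat\theta_n+\frac{g(x_n)}{D+1}\big(y_n-\langle\hat\theta_n,x_n\rangle\big).$$
Here $g(x)=x$ in the linear class and $g(x)=dx/\|x\|^2$ in the kernel class.

**(c)** Put $P_i=x_ix_i^\top$ and $U_n^l=Z_l(n)\hat\theta^l_{n+1}$. By (2) and Lemma A.4,
$$U_n^l=U_{n-1}^l+D^{-1}\big[(I-P_n)U_{n-1}^{l-1}+Z_{l-1}(n-1)\,x_ny_n\big].$$
We claim that
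$$U_n^l=\sum_{k=1}^{\min(l,n)}(-1)^{k-1}D^{-k}Z_{l-k}(n-k)\sum_{i_1<\dots<i_k\le n}P_{i_k}\cdots P_{i_2}x_{i_1}y_{i_1}.$$
This follows by induction on $n$. For chains avoiding $n$, the coefficients agree by (11), with $Z_{-1}=0$. Chains of length at least two ending at $n$ come from $-D^{-1}P_nU^{l-1}_{n-1}$. The chain $\{n\}$ comes from the last term.

Number the channels from zero. Let layer $k$ have one head with $V=I$ and $\mu_{ji}=1$, reading channel $k-1$ and writing channel $k$. Channel $k$ of the query then holds $x_q^\top$ times the $k$-th inner sum. A linear readout gives $\hat y^*$. ∎

## Appendix F. Proof of Theorem 4.5 and Corollary 4.6

Let $N=tM$. Both $\hat y-\langle\theta_{N+1},x_q\rangle$ and $\hat y-\hat y^*$ have the form
$$\psi=\langle b,\theta_{N+1}\rangle+\sum_{i\le N}a_iy_i,\qquad b\in\{-x_q,0\},$$
where the sum lies in $\mathcal V_{N+1}^L$ for almost every $x_q$. Let $\varepsilon^2$ be the second moment of $\psi$ under the single-task law. It equals $\mathcal L$ in the first case and, by Theorem 4.1(b), $\mathcal L-\mathcal L^*$ in the second.

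Define $u_k=b+\sum_{i>k}a_ix_i$. This vector depends only on $x_q$ and the inputs after position $k$. Under the single-task law,
$$\psi=\langle u_k,w\rangle+\sum_{i\le k}a_iy_i+\sum_{i>k}a_i\xi_i .$$
The last sum is orthogonal to the other two terms. Fix $x_q$ and the inputs after $k$. Then $u_k$ is constant and the middle sum lies in $\mathcal V_{k+1}^L$. Equation (9) and Lemma A.4 give
$$\mathbb E\big[u_k^\top H_k^{-1}u_k\big]\le\varepsilon^2.\tag{12}$$
The same decomposition with $k=0$ gives $\mathbb E(\sum_ia_i\xi_i)^2\le\varepsilon^2$.

On the multi-task prompt, where $\theta_{N+1}=w_t$, summation by parts gives
$$\psi=\sum_{s=1}^t\langle u_{(s-1)M},\Delta_s\rangle+\sum_ia_i\xi_i .$$
The vectors $u_k$ are independent of the tasks and have the same law as before. By (12),
$$\mathbb E\langle u_k,\Delta_s\rangle^2\le\lambda_{\max}\big(H_k\mathbb E[\Delta_s\Delta_s^\top]\big)\,\varepsilon^2 .$$
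The triangle inequality in $L^2$ proves Theorem 4.5.

For Corollary 4.6, note that $\mathbb E[\Delta_s\Delta_s^\top]\preceq2I$, $\mathcal L\le\kappa d/Z_L(tM)$ and $M/\tau=\gamma_t$. Corollary 4.4(a) gives
$$G_t\le2\kappa d\Big(\sum_{s=1}^t\sqrt{\frac{Z_L((s-1)M)}{Z_L(tM)}}\Big)^2\le2\kappa d\Big(\sum_{r\ge1}e^{-r\gamma_t/2}\Big)^2,$$
which is the upper bound.

The optimal network gives $w_t$ weight at most $2\gamma_t$. The tasks are independent and centered, so its squared bias is at least $d(1-2\gamma_t)_+^2$.

The last claim follows from the triangle inequality and $\mathbb E\langle w_T-w_t,x_q\rangle^2=2d$. ∎

## Appendix G. Proof of Corollary 4.7

Here $K_{ij}=(1-1/M)^{|i-j|}I$. These are the moments of a stationary first-order autoregression with innovation variance $\nu=1-(1-1/M)^2$, and $1/M\le\nu\le2/M$.

Equation (3) depends only on these moments. So $C_j^l=c_j^lI$, where $c_j^0=c_1^l=1$ and the Kalman recursion gives
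$$c_{j+1}^l=(1-\nu)\Big(\frac1{c_j^l}+\frac1{Dc_j^{l-1}}\Big)^{-1}+\nu .$$
The right side is increasing in both arguments, and $c_2^l\le c_1^l$. By induction, $c_j^l$ decreases in $j$ to a limit $c_l\ge\nu$. The limit satisfies
$$c_l^2=\nu Dc_{l-1}(1-c_l)+\nu c_l,\qquad c_0=1 .$$

Since $\mathcal V_j^{l-1}\subseteq\mathcal V_j^l$, equation (9) gives $c_l\le c_{l-1}$. Hence $c_l^2\le\nu(D+1)c_{l-1}$. In particular $c_l\le c_1\le1/2$ for $l\ge1$, so also $c_l^2\ge\nu Dc_{l-1}/2$. Iterating these two inequalities bounds $c_L=\lim_{N}\mathcal L^*/d$ as claimed.

For an arbitrary predictor, reveal the switching times. With probability $M^{-1}(1-1/M)^k$, exactly $k<d$ examples of the query's task have been seen. The posterior then has $d-k$ unobserved standard Gaussian directions. Since $M\ge8d$,
$$\frac{\mathcal L}d\ge\sum_{k=0}^{d-1}\frac1M\Big(1-\frac1M\Big)^k\frac{d-k}d\ge\frac78\cdot\frac{d+1}{2M}\ge\frac{0.4\,d}M .\qquad∎$$
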